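# $C^{k-1,1}$ vector optimization problems and Riemann derivatives of arbitrary order

Claude

*Autonomous unpublished manuscript*

**Abstract:** For every $k\ge2$ we give necessary and sufficient optimality conditions of order $k$ for unconstrained finite-dimensional vector problems with $C^{k-1,1}$ data. They use only the Taylor polynomial of degree $k-1$ and derivatives along rays, and they lead to a characterization of the isolated minimizers of order $k$. For $k\ge3$ the necessary conditions and the characterization assume a semialgebraic ordering cone, and an example with $k=3$ shows that this assumption cannot be dropped. For $k=2$ it is not needed, and the conditions strengthen those of Ginchev, Guerraggio, Rocca (2004). We also determine all generalized Riemann derivatives for which such conditions are valid. The Marcinkiewicz–Zygmund differences qualify in every order, the classical forward differences only for $k=2$.

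**Keywords:** vector optimization, generalized Riemann derivatives, higher-order optimality conditions, isolated minimizers.

## 1. Introduction

Second-order conditions for problems with $C^{1,1}$ data go back to Hiriart-Urruty, Strodiot and Hien Nguyen (1984), who worked with generalized Hessians. Their approach was carried to higher orders by Luc (1995) and to vector problems by Guerraggio and Luc (2001). Ginchev, Guerraggio and Rocca (2004) obtained stronger conditions from a set-valued second-order Riemann derivative; see also Ginchev, Guerraggio (1998) and La Torre (2003). Their necessary and sufficient conditions are separated by a gap.

In order two the gap was closed by means of Dini derivatives in Ginchev, Guerraggio, Rocca (2006), where isolated minimizers of second order are characterized. This theory was extended to $\ell$-stable functions by Bednařík and Pastor (2008, 2009) and Ginchev (2011). In higher orders, characterizations for nonsmooth functions rely on derivatives of Hadamard type; see Studniarski (1986), Ginchev (2002), Jiménez, Novo (2008) and Ivanov (2015). They require no regularity, but one must compute limits of $f$ over all ways of approaching the point tangentially to a direction. For sufficiently smooth scalar functions one can instead study a Taylor polynomial; see Pham (2026).

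In this paper we show that for $C^{k-1,1}$ data the nonsmooth part of $f$ has to be examined only along rays. If $k=2$ or the ordering cone is semialgebraic, we obtain an exact formula for the growth rate of order $k$. It characterizes isolated minimizers of order $k$ both by Dini and by Riemann derivatives (Theorem 4.2). To our knowledge, such a characterization was available only up to order two. For the derivative and the cones of the 2004 paper we get a stronger necessary condition (Corollary 3.1), which is sharp for scalar problems.

We then determine exactly which finite differences may be used in these conditions (Theorem 5.1). This is an order-theoretic counterpart of the question of when a Riemann derivative yields a Peano derivative, studied from Marcinkiewicz, Zygmund (1936) to Fejzić, Freiling (2026).

## 2. Preliminary concepts

Let $f:\mathbf R^m\to\mathbf R^n$, let $k\ge2$ be an integer and let $S$ be the unit sphere of $\mathbf R^m$. The ordering cone $C\subset\mathbf R^n$ is always closed, convex and pointed, with nonempty interior. The point $x^0$ is a local *weakly efficient*, *efficient* or *ideal* solution if, for $x$ near $x^0$, the vector $f(x)-f(x^0)$ lies respectively outside $-\operatorname{int}C$, outside $-C\setminus\{0\}$, or in $C$.

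We use a standard scalarization (Gerth, Weidner, 1990). Fix $e\in\operatorname{int}C$ and put
$$B=\{\xi:\langle\xi,e\rangle=1,\ \langle\xi,c\rangle\ge0\ \ \forall c\in C\},$$
$$\varphi_w(y)=\max_{\xi\in B}\langle\xi,y\rangle,\qquad \varphi_{id}(y)=\min_{\xi\in B}\langle\xi,y\rangle .$$
The set $B$ is compact and convex. Both functions are positively homogeneous and Lipschitz with constant $L=\max_B\|\xi\|$. For $C=\mathbf R^n_+$ we take $e=(1,\dots,1)$, so that $\varphi_w$ is the largest coordinate.

The letter $\varphi$ stands for either function, and the objects built from it carry a subscript only when the choice matters. The *growth rate of order $k$* is
$$\sigma=\liminf_{x\to x^0}\frac{\varphi(f(x)-f(x^0))}{\|x-x^0\|^k}\in[-\infty,+\infty].$$
Local weakly efficient solutions satisfy $\sigma_w\ge0$, and local ideal solutions satisfy $\sigma_{id}\ge0$. If $\sigma_{id}>0$, then $x^0$ is a local ideal solution.

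For $y\notin -C$ we have $\operatorname{dist}(y,-C)/\|e\|\le\varphi_w(y)\le L\operatorname{dist}(y,-C)$. Hence $\sigma_w>0$ means that, for some $c>0$,
$$\operatorname{dist}(f(x)-f(x^0),-C)\ge c\|x-x^0\|^k\quad\text{for $x$ near }x^0 .$$
Such a point is called an *isolated minimizer of order $k$*. It is a local efficient solution.

**Definition 2.1** *The function $f$ is $k$-admissible at $x^0$ if there is a polynomial map $p$ of degree at most $k-1$, with $p(0)=0$, such that*
$$R(h)=f(x^0+h)-f(x^0)-p(h),\qquad Q(t,v)=k!\,t^{-k}R(tv)$$
*have the following properties:*

*(a) there are $M,t_0>0$ with $\|Q(t,u)\|\le M$ for $u\in S$ and $0<t\le t_0$;*

*(b) for each $u\in S$, $Q(t,v)-Q(t,u)\to0$ as $t\to0^+$, $v\to u$.*

Suppose that $f$ is of class $C^{k-1,1}$, that is, $f^{(k-1)}$ exists and is Lipschitz near $x^0$. Let $p$ be the Taylor polynomial of degree $k-1$ without its constant term. Then $\|R'(h)\|=O(\|h\|^{k-1})$, so $Q(t,\cdot)$ is Lipschitz on bounded sets, uniformly for small $t$. Thus $f$ is $k$-admissible. From now on $f$ is assumed $k$-admissible at $x^0$.

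**Definition 2.2** *A scheme of order $k$ is a finite family $\mathcal A=(a_l,b_l)$ of nonzero real coefficients $a_l$ and distinct nonzero real nodes $b_l$ with $\sum a_lb_l^k=k!$. Put $\mu_l=a_l|b_l|^k/k!$ and*
$$\Delta_{\mathcal A}(t,u)=t^{-k}\sum_l a_lR(b_ltu)=\sum_l\mu_l\,Q(|b_l|t,\operatorname{sign}(b_l)u).$$
*The derivative $f^{(k)}_{\mathcal A}(x^0,u)$ is the set of cluster points of $\Delta_{\mathcal A}(t,u)$ as $t\to0^+$.*

By (a), this set is nonempty and compact. We speak of a *Riemann scheme* if also $\sum a_lb_l^d=0$ for $1\le d<k$. In this case
$$\Delta_{\mathcal A}(t,u)=t^{-k}\sum_l a_l\big(f(x^0+b_ltu)-f(x^0)\big),$$
and these are exactly the generalized Riemann difference quotients of Ash (1967).

**Definition 2.3** *A scheme is positive if all $b_l>0$ and the measure $\mu=\sum\mu_l\delta_{b_l}$ satisfies $\nu*\mu=\delta_1$, on the multiplicative group $(0,\infty)$, for some discrete probability measure $\nu$. We write $\nu=\sum_{j\ge0}\nu_j\delta_{c_j}$, a finite or infinite sum with distinct $c_j$ and $\nu_0\ge\nu_1\ge\dots>0$.*

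For a positive scheme and any bounded function $G$ on $(0,\infty)$ we therefore have
$$\sum_j\sum_l\nu_j\mu_l\,G(b_lc_jt)=G(t).\tag{1}$$

**Example 2.1** The *Dini scheme* $\mathcal D$ has the single node $1$, with coefficient $k!$. Here $\Delta_{\mathcal D}=Q$, and $\mathcal D$ is positive with $\nu=\delta_1$.

**Example 2.2** Let $q\ge2$ and $TF(t)=F(t/q)$. The operator
$$k!\prod_{d=1}^{k-1}\frac{I-q^dT}{1-q^{d-k}}$$
annihilates $t,\dots,t^{k-1}$ and sends $t^k$ to $k!\,t^k$. It thus defines a Riemann scheme $\mathcal G_q$ with nodes $1,q^{-1},\dots,q^{1-k}$. Up to scaling, these differences are due to Marcinkiewicz, Zygmund (1936) for $q=2$; for general $q$ see Ash, Catoiu, Ríos-Collantes-de-Terán (2002).

The measure $\mu$ is the convolution of the measures $(\delta_1-q^{-d}\delta_{1/q})/(1-q^{-d})$, $1\le d<k$. Their inverses are the probability measures $(1-q^{-d})\sum_jq^{-dj}\delta_{q^{-j}}$. Hence $\mathcal G_q$ is positive with $c_j=q^{-j}$; the weights decrease because $\nu_{j+1}\le\nu_j\sum_{d=1}^{k-1} q^{-d}$. Moreover
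$$\nu_0=\prod_{d=1}^{k-1}(1-q^{-d})\ge1-\frac1{q-1},\qquad \sum_l|\mu_l|\le M_0:=\prod_{d=1}^\infty\frac{1+2^{-d}}{1-2^{-d}}.\tag{2}$$
For $k=q=2$ we get $\nu_j=2^{-j-1}$ and
$$\Delta_{\mathcal G_2}(2t,u)=t^{-2}\big(f(x^0+2tu)-2f(x^0+tu)+f(x^0)\big).$$
The corresponding derivative is the set $f''_R(x^0,u)$ of Ginchev, Guerraggio, Rocca (2004).

The next lemma extends the dyadic summation used in that paper and in Ginchev, Guerraggio (1998).

**Lemma 2.1** *Let $\mathcal A$ be positive, $u\in S$ and $t_r\to0^+$. There are $y_j\in f^{(k)}_{\mathcal A}(x^0,u)$ such that, along a subsequence,*
$$\Delta_{\mathcal A}(c_jt_r,u)\to y_j\ \text{ for every }j,\qquad Q(t_r,u)\to\sum_j\nu_jy_j .$$

*Proof.* Let $G(t)=Q(t,u)$ for $t\le t_0$ and $G(t)=0$ otherwise. The function $H(t)=\sum\mu_lG(b_lt)$ is bounded and equals $\Delta_{\mathcal A}(t,u)$ for small $t$. By a diagonal argument we may assume that $H(c_jt_r)$ converges to some $y_j$ for every $j$. By (1), $G(t_r)=\sum\nu_jH(c_jt_r)$, and dominated convergence applies. ∎

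The polynomial part of $f$ enters through the function
$$\Phi(u,y)=\liminf_{t\to0^+,\ v\to u}\varphi\Big(\frac{p(tv)}{t^k}+\frac y{k!}\Big),\qquad u\in S,\ y\in\mathbf R^n .$$
It depends only on $p$ and $\varphi$, takes values in $[-\infty,+\infty]$ and satisfies
$$\Phi(u,y')\le\Phi(u,y)+L\|y-y'\|/k!.\tag{3}$$
For $k=2$ we have $p(h)=Ah$ with $A=f'(x^0)$, and we put $\Lambda=\{\xi\in B:A^T\xi=0\}$.

Some of our results use the following hypothesis.

**(T)** *Either $k=2$, or $C$ is semialgebraic.*

Polyhedral, Lorentz and positive semidefinite cones are semialgebraic. For semialgebraic cones $\Phi$ can in principle be computed by quantifier elimination.

**Lemma 2.2** *(i) Assume (T), and let $u\in S$, $y\in\mathbf R^n$. Every sequence $t_r\to0^+$ has a subsequence along which, for suitable $v_r\to u$,*
$$\varphi\big(t_r^{-k}p(t_rv_r)+y/k!\big)\to\Phi(u,y).$$

*(ii) Let $k=2$. With the convention $\max\emptyset=-\infty$,*
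$$\Phi_w(u,y)=\begin{cases}\frac12\max_{\xi\in\Lambda}\langle\xi,y\rangle,&Au\in-C,\\ +\infty,&Au\notin-C.\end{cases}$$
*If $A=0$, then $\Phi_{id}(u,y)=\frac12\varphi_{id}(y)$.*

*Proof.* (i) Put
$$m_\varepsilon(t)=\min_{\|v-u\|\le\varepsilon}\varphi\big(t^{-k}p(tv)+y/k!\big).$$
We first show that $\lambda_\varepsilon=\lim_{t\to0^+}m_\varepsilon(t)$ exists in $[-\infty,+\infty]$. If $C$ is semialgebraic, then so is $m_\varepsilon$, by the Tarski–Seidenberg theorem. A semialgebraic function of $t>0$ is monotone near $0$ (see Bochnak, Coste, Roy, 1998), so the limit exists.

If $k=2$, let $\alpha(\xi)=\langle\xi,Au\rangle-\varepsilon\|A^T\xi\|$. For $\varphi_w$ the minimax theorem gives
$$m_\varepsilon(t)=\max_{\xi\in B}\big(\alpha(\xi)/t+\langle\xi,y\rangle/2\big).\tag{4}$$
For $\varphi_{id}$ the same formula holds with a minimum. Thus $m_\varepsilon$ is a convex or concave function of $1/t$, and again the limit exists.

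Now $\Phi(u,y)=\sup_\varepsilon\lambda_\varepsilon$. Choose indices $r_1<r_2<\dots$ with
$$m_{1/N}(t_{r_N})\le\max\{\Phi(u,y),-N\}+1/N,$$
and let $v_{r_N}$ realize this minimum. The resulting values have upper limit at most $\Phi(u,y)$. Their lower limit is at least $\Phi(u,y)$ by definition.

(ii) If $Au\notin-C$, then for small $\varepsilon$ some $\xi\in B$ has $\alpha(\xi)>0$, and (4) tends to $+\infty$. If $Au\in-C$, then $\alpha\le0$ on $B$, with equality exactly on $\Lambda$. Since $B$ is compact, (4) tends to $\frac12\max_\Lambda\langle\xi,y\rangle$. The last assertion follows from the definition of $\Phi$. ∎

## 3. Necessary conditions of order $k$ for weakly efficient and ideal solutions

For comparison we first recall the second-order conditions.

**Theorem 3.1** (Ginchev, Guerraggio, Rocca, 2004) *Let $f$ be of class $C^{1,1}$ and $A=f'(x^0)$.*

*(i) At a local weakly efficient solution, the range of $A$ misses $-\operatorname{int}C$, and $f''_R(x^0,u)\not\subseteq-\operatorname{int}C$ whenever $Au\in-\operatorname{bd}C$. At a local ideal solution, $A=0$ and $\operatorname{conv}f''_R(x^0,u)$ meets $C$ for all $u$.*

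*(ii) Suppose that each $u\in S$ satisfies either $Au\notin-C$, or both $Au\in-\operatorname{bd}C$ and $f''_R(x^0,u)\subseteq\operatorname{int}C$. Then $x^0$ is a local efficient solution. If also $A=0$, it is a local ideal solution.*

Part (i) asks only for one suitable point of the derivative or of its convex hull. The following theorem imposes a condition on every point of the derivative, in any order.

**Theorem 3.2** *Let $f$ be $k$-admissible at $x^0$, let $\mathcal A$ be a positive scheme of order $k$, and assume (T). For every $u\in S$ and every $y_0\in f^{(k)}_{\mathcal A}(x^0,u)$ there are $y_j\in f^{(k)}_{\mathcal A}(x^0,u)$, $j\ge1$, such that*
$$\Phi\Big(u,\sum_{j\ge0}\nu_jy_j\Big)\ge\sigma .$$
*In particular, they can be chosen with $\Phi_w(u,\sum\nu_jy_j)\ge0$ if $x^0$ is a local weakly efficient solution, and with $\Phi_{id}(u,\sum\nu_jy_j)\ge0$ if $x^0$ is a local ideal solution.*

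*Proof.* Choose $t_r\to0^+$ with $\Delta_{\mathcal A}(c_0t_r,u)\to y_0$. By Lemma 2.1 we may assume that $Q(t_r,u)\to z=\sum\nu_jy_j$, with the given $y_0$ and with all $y_j$ in the derivative. Pass to a further subsequence and take $v_r\to u$ as in Lemma 2.2(i), applied to $z$. By Definition 2.1(b), $Q(t_r,v_r)\to z$.

For $x_r=x^0+t_rv_r$, positive homogeneity gives
$$\frac{\varphi(f(x_r)-f(x^0))}{\|x_r-x^0\|^k}=\frac1{\|v_r\|^{k}}\,\varphi\Big(\frac{p(t_rv_r)}{t_r^k}+\frac{Q(t_r,v_r)}{k!}\Big).\tag{5}$$
Since $\varphi$ is Lipschitz and $\|v_r\|\to1$, the right-hand side tends to $\Phi(u,z)$. Hence $\Phi(u,z)\ge\sigma$. ∎

**Corollary 3.1** *Let $f$ be $2$-admissible at $x^0$, for instance of class $C^{1,1}$.*

*(i) Let $x^0$ be a local weakly efficient solution, $u\in S$ and $Au\in-C$. For every $y\in f''_R(x^0,u)$ there are $z\in f''_R(x^0,u)$ and $\xi\in\Lambda$ with $\langle\xi,y+z\rangle\ge0$.*

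*(ii) Let $x^0$ be a local ideal solution. Then $A=0$, and for every $u\in S$ and $y\in f''_R(x^0,u)$ there is $z\in\operatorname{conv}f''_R(x^0,u)$ with $y+z\in C$.*

*(iii) At a local minimizer of a scalar function,*
$$\min f''_R(x^0,u)+\max f''_R(x^0,u)\ge0\quad\text{for all }u\in S.$$

*Proof.* Apply Theorem 3.2 to $\mathcal G_2$ with $y_0=y$. Then $\sum\nu_jy_j=(y+z')/2$, where $z'=\sum_{j\ge1}2^{-j}y_j\in\operatorname{conv}f''_R(x^0,u)$.

In case (i), Lemma 2.2(ii) gives $\xi\in\Lambda$ with $\langle\xi,y+z'\rangle\ge0$. Let $z$ maximize $\langle\xi,\cdot\rangle$ on $f''_R(x^0,u)$. In case (ii), the range of $A$ lies in the pointed cone $C$, so $A=0$ and $\varphi_{id}(y+z')\ge0$. Part (iii) follows from (ii) with the least $y$. ∎

**Example 3.1** Corollary 3.1 implies Theorem 3.1(i), because every $\xi\in B$ is negative on $-\operatorname{int}C$. It is strictly stronger. Consider the $C^{1,1}$ function
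$$f(x)=x^2\big(\cos(2\pi\log_2|x|)-\tfrac12\big),$$
extended by continuity at $0$, as are all similar expressions below. Here $f'(0)=0$ and $f''_R(0,\pm1)=[-3,1]$. The conditions of Theorem 3.1(i) hold, while Corollary 3.1(iii) shows that $0$ is not a local minimizer.

## 4. Sufficient conditions of order $k$ and isolated minimizers

The sufficient conditions do not need (T).

**Theorem 4.1** *Let $f$ be $k$-admissible at $x^0$ and let $\mathcal A$ be a positive scheme of order $k$. There are $u\in S$ and $y_j\in f^{(k)}_{\mathcal A}(x^0,u)$ with $\Phi(u,\sum\nu_jy_j)\le\sigma$. Consequently, the condition*
$$\Phi\Big(u,\sum_{j\ge0}\nu_jy_j\Big)>0\quad\text{for all }u\in S\text{ and all }y_j\in f^{(k)}_{\mathcal A}(x^0,u)\tag{6}$$
*implies $\sigma>0$. If (6) holds for $\Phi_w$, then $x^0$ is an isolated minimizer of order $k$. If it holds for $\Phi_{id}$, then $x^0$ is a local ideal solution.*

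*Proof.* Let $x_r=x^0+t_rv_r$, with $t_r\to0^+$ and $v_r\in S$, realize the lower limit defining $\sigma$. We may assume that $v_r\to u$ and, by Lemma 2.1, that $Q(t_r,u)\to z=\sum\nu_jy_j$ with $y_j\in f^{(k)}_{\mathcal A}(x^0,u)$. Then $Q(t_r,v_r)\to z$, and (5) yields
$$\sigma=\lim_r\varphi\big(t_r^{-k}p(t_rv_r)+z/k!\big)\ge\Phi(u,z).\qquad∎$$

**Remark 4.1** This contains Theorem 3.1(ii). Under its hypotheses the range of $A$ misses $-\operatorname{int}C$, so $\Lambda\ne\emptyset$ by separation. When $Au\in-C$, all the sums in (6) for $\mathcal G_2$ lie in $\operatorname{int}C$. Hence (6) follows from Lemma 2.2(ii).

Together, Theorems 3.2 and 4.1 determine the growth rate.

**Theorem 4.2** *Let $f$ be $k$-admissible at $x^0$ and assume (T). Then*
$$\sigma=\min\{\Phi(u,y):u\in S,\ y\in f^{(k)}_{\mathcal D}(x^0,u)\}.\tag{7}$$
*If $\sigma_q$ is the infimum of the left-hand side of (6) for the Riemann scheme $\mathcal G_q$, then*
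$$\sigma-\frac{2LM_0M}{k!\,(q-1)}\le\sigma_q\le\sigma.\tag{8}$$
*In particular, the following are equivalent:*

*(i) $x^0$ is an isolated minimizer of order $k$;*

*(ii) $\Phi_w(u,y)>0$ for all $u\in S$ and $y\in f^{(k)}_{\mathcal D}(x^0,u)$;*

*(iii) $\Phi_w$ satisfies (6) for some positive Riemann scheme;*

*(iv) $\Phi_w$ satisfies (6) for $\mathcal G_q$ whenever $q$ is large enough.*

*Proof.* For $\mathcal D$ the sum $\sum\nu_jy_j$ reduces to $y_0$. By Theorem 3.2 all the values in (7) are at least $\sigma$, and by Theorem 4.1 one of them is at most $\sigma$. This proves (7).

Theorem 4.1 also gives $\sigma_q\le\sigma$. Now fix $u\in S$ and $y_j\in f^{(k)}_{\mathcal G_q}(x^0,u)$. Theorem 3.2 provides points $y'_j$ of the same set with $y_0'=y_0$ and $\Phi(u,\sum\nu_jy_j')\ge\sigma$. By (2), all these points have norm at most $M_0M$, and
$$\Big\|\sum\nu_j(y_j-y_j')\Big\|\le2M_0M(1-\nu_0)\le\frac{2M_0M}{q-1}.$$
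So (8) follows from (3).

Finally, (7) gives (i)⇔(ii), and (8) gives (i)⇒(iv). The implication (iv)⇒(iii) is trivial, and (iii)⇒(i) is Theorem 4.1. ∎

**Remark 4.2** For $k=2$, Lemma 2.2(ii) turns (i)⇔(ii) into the multiplier characterization known for $C^{1,1}$ and $\ell$-stable data (Ginchev, Guerraggio, Rocca, 2006; Bednařík, Pastor, 2009; Ginchev, 2011). The next problem cannot be decided by those results.

**Example 4.1** Let $C=\mathbf R^2_+$ and $x^0=0$, and consider the $C^{2,1}$ function on $\mathbf R^2$ with components
$$f_1=x_2-x_1^2+|x_1|^3(\kappa+\cos\log|x_1|),\qquad f_2=x_1^2-x_2+|x_1|^3(\kappa+\sin\log|x_1|).$$
For every $\kappa$, the origin is locally efficient on each line through it. Only $u=(\pm1,0)$ satisfy $Au\in-C$. In these directions the second-order derivative is $\{(-2,2)\}$, while $\Lambda=\{(\frac12,\frac12)\}$. So the second-order conditions are inconclusive.

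Take $k=3$, so that $p=(x_2-x_1^2,\ x_1^2-x_2)$. If $u_2\neq0$, then $\Phi_w(u,\cdot)=+\infty$. If $u=(\pm1,0)$, the quantity $t^{-3}(tv_2-t^2v_1^2)$ can be kept equal to any real $s$ while $v\to u$. Hence
$$\Phi_w(u,\eta)=\min_s\max\{s+\eta_1/6,\,-s+\eta_2/6\}=(\eta_1+\eta_2)/12 .$$
The set $f^{(3)}_{\mathcal D}(0,u)$ is the circle $\{6(\kappa+\cos\theta,\kappa+\sin\theta):\theta\in\mathbf R\}$, and (7) gives $\sigma_w=\kappa-1/\sqrt2$. Thus $0$ is an isolated minimizer of order three if $\kappa>1/\sqrt2$. It is not locally weakly efficient if $\kappa<1/\sqrt2$.

For scalar functions and $k=4$ we obtain an explicit test, which is classical when $f$ is of class $C^4$.

**Corollary 4.1** *Let $f:\mathbf R^m\to\mathbf R$ be of class $C^{3,1}$. Put $H=f''(x^0)$ and $W=f'''(x^0)$, let $H^+$ be the pseudoinverse of $H$, and let the vector $g_u$ represent $W(u,u,\cdot)$. Then $x^0$ is an isolated minimizer of order four if and only if:*

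*(i) $f'(x^0)=0$, $H$ is positive semidefinite and $W(u,u,u)=0$ on $\ker H$;*

*(ii) for every $u\in S\cap\ker H$,*
$$\liminf_{t\to0^+}\frac{f(x^0+tu)-f(x^0)}{t^4}>\frac18\langle H^+g_u,g_u\rangle .$$

*Proof.* By Taylor's formula, (i) holds at any local minimizer, so we assume it. For $u\notin\ker H$ we have $\Phi(u,\cdot)=+\infty$. For $u\in\ker H$ and $v$ near $u$, write $v=v'+tw$ with $v'\in\ker H$ and $w\perp\ker H$. Since $tw$ is bounded,
$$t^{-4}p(tv)=\tfrac12\langle Hw,w\rangle+\tfrac12W(v',v',w)+O(t)\|w\|^2 .$$
As $H$ is positive definite on $(\ker H)^\perp$, minimization in $w$ gives $\Phi(u,y)=y/24-\langle H^+g_u,g_u\rangle/8$. Since $p(tu)=0$, Theorem 4.2(ii) becomes the stated inequality. ∎

## 5. The Riemann derivatives that yield optimality conditions

We now show that positivity of the scheme is necessary. Statements (c) and (d) below are weak forms of Theorems 3.2 and 4.1 which make sense for every scheme.

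We use two classical facts (see Katznelson, 2004). By Bochner's theorem, a continuous positive definite function on $\mathbf R$ with value $1$ at $0$ is the Fourier transform of a probability measure. Also, a trigonometric polynomial with arbitrary real frequencies is almost periodic: for each $\varepsilon>0$, every sufficiently long interval contains an $\varepsilon$-almost period.

**Theorem 5.1** *For a scheme $\mathcal A$ of order $k\ge2$ the following are equivalent.*

*(a) $\mathcal A$ is positive.*

*(b) All nodes are positive, the symbol $\chi(\tau)=\sum\mu_lb_l^{i\tau}$ has no real zeros, and $1/\chi$ is positive definite on $\mathbf R$.*

*(c) For every $n$ and every $f:\mathbf R\to\mathbf R^n$ of class $C^{k-1,1}$, with $C=\mathbf R^n_+$: if $0$ is a local weakly efficient solution, then for each $u=\pm1$ some $y\in\operatorname{conv}f^{(k)}_{\mathcal A}(0,u)$ satisfies $\Phi_w(u,y)\ge0$.*

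*(d) For every $f:\mathbf R\to\mathbf R^2$ of class $C^{k-1,1}$, with $C=\mathbf R^2_+$: if $\Phi_w(u,y)>0$ for $u=\pm1$ and all $y\in\operatorname{conv}f^{(k)}_{\mathcal A}(0,u)$, then $0$ is a local weakly efficient solution.*

*Proof.* By Theorems 3.2 and 4.1, (a) implies (c) and (d).

Assume (b). Since $\chi(0)=1$, Bochner's theorem gives a probability measure $\nu$ on $(0,\infty)$ with $\int c^{i\tau}d\nu(c)=1/\chi(\tau)$. Hence $\nu*\mu=\delta_1$. The convolution of $\mu$ with a nonatomic measure is nonatomic, so the atomic part of $\nu$ satisfies the same equation. Comparing total masses, this part has mass $1$. Thus (a) holds.

It remains to show that if (b) fails, then (c) and (d) both fail. We first construct real trigonometric polynomials $g_+,g_-$ with $g_+(0)<0$ and
$$E(s):=\sum_{b_l>0}\mu_lg_+(s+\log b_l)+\sum_{b_l<0}\mu_lg_-(s+\log|b_l|)\ge1\quad\text{for all }s.\tag{9}$$
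Put $\chi_\pm(\tau)=\sum_{\pm b_l>0}\mu_l|b_l|^{i\tau}$, so that $\chi_+(0)+(-1)^k\chi_-(0)=1$. There are four cases, and in the last three $\chi_+(0)=1$.

$1^0$. If $\chi_-(0)\ne0$, take the constants $g_+=-1$ and $g_-=(1+\chi_+(0))/\chi_-(0)$. Then $E=1$.

$2^0$. If $\chi_-(0)=0$ and some node is negative, choose $\tau$ with $\chi_-(\tau)\ne0$. Then $E=1$ for
$$g_+(s)=1-2\cos\tau s,\qquad g_-(s)=2\operatorname{Re}\big(e^{i\tau s}\chi_+(\tau)/\chi_-(\tau)\big).$$

$3^0$. If all nodes are positive and $\chi(\tau)=0$ for some $\tau$, take $g_+(s)=1-2\cos\tau s$ and $g_-=0$. Again $E=1$.

$4^0$. Otherwise all nodes are positive, and $1/\chi$ is Hermitian but not positive definite. After scaling, there are finitely many $\tau_\alpha\in\mathbf R$ and $z_\alpha\in\mathbf C$ with $\sum z_\alpha\bar z_\beta/\chi(\tau_\alpha-\tau_\beta)<-1$. Take $g_-=0$ and
$$g_+(s)=1+\sum_{\alpha,\beta}\frac{z_\alpha\bar z_\beta\,e^{i(\tau_\alpha-\tau_\beta)s}}{\chi(\tau_\alpha-\tau_\beta)} .$$
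Then $E(s)=1+|\sum z_\alpha e^{i\tau_\alpha s}|^2$. This completes the construction.

By almost periodicity and uniform continuity, there are $\gamma,\delta>0$ and an integer $J$ such that every interval of length $J\delta$ contains a closed interval of length $\delta$ on which $g_+\le-\gamma$. Hence
$$\min_{0\le j\le J}g_+(s+j\delta)\le-\gamma\quad\text{for all }s.\tag{10}$$
Define $\psi_j(0)=0$ and
$$\psi_j(x)=|x|^kg_\pm(\log|x|+j\delta)/k!\quad\text{for }\pm x>0 .$$
For $d\le k$, the $d$-th derivative of $\psi_j$ at $x\neq0$ is $O(|x|^{k-d})$. So $\psi_j$ is of class $C^{k-1,1}$, with zero Taylor polynomial of degree $k-1$. Its quotient $\Delta_{\mathcal A}(t,1)$ equals $E(\log t+j\delta)$, which is at least $1$ by (9).

Both functions below have $p(x)=(-x,0,\dots,0)$. Therefore $\Phi_w(-1,\cdot)=+\infty$ and $\Phi_w(1,\eta)=\max_{d\ge2}\eta_d/k!$.

First let $f=(-x+x^k,\psi_0)$. Then $f^{(k)}_{\mathcal A}(0,1)\subseteq\operatorname{int}C$, so the hypothesis of (d) holds. By (10), $f(x)\in-\operatorname{int}C$ for arbitrarily small $x>0$. Thus (d) fails.

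Next let $f=(-x-x^k,-\psi_0,\dots,-\psi_J)$. For small $x<0$ the first component is positive. For $x>0$ another component is positive, by (10). So $0$ is a local efficient solution. However, $f^{(k)}_{\mathcal A}(0,1)\subseteq-\operatorname{int}C$, and (c) fails. ∎

**Remark 5.1** The same two functions show that both parts of Theorem 3.1 become false if $f''_R$ is replaced by the derivative of any second-order scheme that is not positive. This excludes every scheme with a negative node, in particular the symmetric one.

The most obvious higher-order analogue of $f''_R$ is excluded as well.

**Corollary 5.1** *The forward Riemann scheme $b_l=l$, $a_l=(-1)^{k-l}\binom kl$, $1\le l\le k$, satisfies (c) and (d) for $k=2$. For $k\ge3$ it satisfies neither.*

*Proof.* For $k=2$ the scheme is a rescaling of $\mathcal G_2$. Let $k\ge3$ and suppose that it is positive.

Let $X$ be a sum of $k$ independent random variables uniform on $[0,1]$, and let $Z$ have density $k(1-x)^{k-1}$ on $(0,1)$. The $k$-th forward difference of $F(x)=x^{k+i\tau}$ at $0$, with step $1$, equals $\mathbb E F^{(k)}(X)$. Therefore
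$$\chi(\tau)=\frac{(1+i\tau)\cdots(k+i\tau)}{k!}\,\mathbb EX^{i\tau}=\frac{\mathbb EX^{i\tau}}{\mathbb EZ^{i\tau}} .$$
If $Y$ has law $\nu$ and is independent of $X$, it follows that $XY$ has the law of $Z$. So $XY\le1$ almost surely. Since the essential supremum of $X$ is $k$, the measure $\nu$ is carried by $(0,1/k]$.

Write $\nu[c]=\nu(\{c\})$. The sum $\sum_l\mu_l\nu[x/l]$ equals $1$ for $x=1$ and $0$ for other $x>0$, and only terms with $l\ge kx$ contribute. Taking $x=1$ gives $\nu[1/k]>0$. Taking $(k-1)/k<x<1$ shows that $\nu$ has no atom in the interval $I=((k-1)/k^2,\,1/k)$.

For $x=(k-2)/(k-1)$ only $l=k-1$ and $l=k$ contribute. Moreover $x/(k-1)\in I$, because $k^2-3k+1>0$ and $k(k-2)<(k-1)^2$. Hence $\nu[(k-2)/(k(k-1))]=0$.

Finally, $x=(k-2)/k$ gives
$$0=\mu_k\,\nu[(k-2)/k^2]+\mu_{k-2}\,\nu[1/k].$$
This is impossible, since $\mu_k,\mu_{k-2}>0$. The conclusion follows from Theorem 5.1. ∎

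## 6. Final remarks

For a fixed scheme, Theorems 3.2 and 4.1 bound $\sigma$ from above and from below. For scalar problems and the schemes $\mathcal G_q$, which include $f''_R$, neither bound can be improved.

**Theorem 6.1** *Let $m=n=1$, $C=\mathbf R_+$, $q\ge2$ and $a\le b$. As $f$ ranges over the $C^{k-1,1}$ functions with $p=0$ and $f^{(k)}_{\mathcal G_q}(0,\pm1)=[a,b]$, the values of $k!\,\sigma$ fill exactly the interval $[a,\ \nu_0a+(1-\nu_0)b]$.*

*Proof.* Here $\Phi(u,y)=y/k!$, so Theorems 3.2 and 4.1 place $k!\,\sigma$ in this interval.

Let $c$ be a point of the interval. Choose a smooth $\rho:\mathbf R\to[a,b]$, with each derivative bounded, which equals $b$ outside a sequence of intervals moving to $+\infty$ with gaps tending to infinity. Let these intervals be alternately short and long. A short interval has length $1/2$, and $\rho$ attains the value $a$ on it. On a long interval $\rho\ge c$, and $\rho=c$ on a subinterval whose length tends to infinity along the sequence. Put
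$$g(s)=\sum_j\nu_j\rho(s+j),\qquad f(x)=|x|^kg(-\log_q|x|)/k!.$$
Then $f$ is of class $C^{k-1,1}$ and $p=0$. By (1), $\Delta_{\mathcal G_q}(t,\pm1)=\rho(-\log_qt)$, so the derivative is $[a,b]$.

Fix $J$. For large $s$ the points $s,\dots,s+J$ meet at most one of the intervals, and at most one of these points lies in a short interval. Since $\nu_0$ is the largest weight,
$$g(s)\ge c-(b-a)\sum_{j>J}\nu_j .$$
On the other hand, $g\to c$ along the left endpoints of the subintervals where $\rho=c$. Thus $k!\,\sigma=\liminf_{s\to+\infty}g(s)=c$. ∎

Our last example concerns hypothesis (T). For general cones, no condition built from $p$ and the derivatives of Definition 2.2 can characterize isolated minimizers of order three.

**Example 6.1** The $C^1$ function $\theta(s)=s^2(1+\frac12\cos\log|s|)$ is convex, since for $s\ne0$
$$\theta''(s)=2+\tfrac12(\cos\log|s|-3\sin\log|s|)>0.$$
Hence
$$-C=\{\lambda(1,s,z):\lambda\ge0,\ \theta(s)\le z\le1\}$$
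defines a closed convex pointed cone with nonempty interior. Consider the $C^{2,1}$ functions
$$f_\pm(x)=\big(x,\ x^2,\ \tfrac12x^3(1\pm\cos\log|x|)\big).$$
Both have $p(x)=(x,x^2,0)$, and their quotients satisfy $Q_-(t,u)=Q_+(\exp(\pi)\,t,u)$. So they have the same derivatives at $0$ for every scheme of order three.

For small $x>0$ with $\cos\log x=-1$ we have $f_-(x)=x(1,x,2\theta(x))\in-\operatorname{int}C$. Thus $0$ is not a local weakly efficient solution for $f_-$.

Now consider $f_+$. The function $\eta\mapsto\eta_1\theta(\eta_2/\eta_1)-\eta_3$ is Lipschitz near $(1,0,0)$, is nonpositive on $-C\setminus\{0\}$, and equals $x^2/2$ at $f_+(x)/x$. Hence, for some $c>0$, $\operatorname{dist}(f_+(x),-C)\ge cx^3$ for small $x>0$. For $x<0$ this distance is at least $|x|$. Thus $0$ is an isolated minimizer of order three for $f_+$.
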